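\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QN}{\mathbb{Q}_N}

\title{A short proof of efficiency for semi-supervised logistic regression under case-control sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A case-control sample does not determine the intercept of a logistic regression, but an additional unlabeled sample can. Quan, Lin, Chen and Yu (2024) studied the joint maximum likelihood estimator of the regression parameter and the covariate distribution in this design. Their main theorem asserts that it is asymptotically Gaussian and that its regression component is semiparametrically efficient. We give a short proof of this theorem and of strong consistency. A classical change of variables expresses the estimator through a parametric regression of the sample label on the covariates. One Taylor expansion then gives the limit of both components, and the form of the parametric score gives efficiency. The proof needs no profile likelihood, information operator or least favorable submodel calculation, and the sample sizes stay fixed throughout.
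\end{abstract}

\noindent{\em Some key words}: Biased sampling; Case-control study; Maximum likelihood estimator; Reparametrization; Semiparametric efficiency; Semi-supervised inference.

\section{Introduction}

The logistic model for a binary response $Y$ and covariates $X\in\R^p$ is
\begin{equation}\label{model}
\mathsf P(Y=1\mid X=x)=\phi(x,\theta)=\frac{\exp(\alpha+\beta^\top x)}{1+\exp(\alpha+\beta^\top x)},\qquad \theta=(\alpha,\beta^\top)^\top ,
\end{equation}
with the distribution $F$ of $X$ left unspecified. A case-control study draws one sample from the subjects with $Y=1$ and another from those with $Y=0$. Such data determine $\beta$ but not $\alpha$ (Anderson, 1972; Prentice and Pyke, 1979).

Quan {\it et al.} (2024) add an unlabeled sample from $F$. Their main theorem states that the maximum likelihood estimator (MLE) $(\hat\theta,\hat F)$ has a Gaussian limit and that $\hat\theta$ is efficient. Their argument takes place in the infinite-dimensional parameter space. For consistency it uses Lagrange multipliers, Helly selection and an auxiliary discrete distribution. For normality it passes to random sample sizes, expands the score in $(\theta,F)$ and inverts an information operator.

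The same design has been studied as the exponential tilt mixture model (Anderson, 1979). Qin (1999) obtained the limit distribution of a local maximizer of the profile likelihood, which solves a saddle-point problem (Tan, 2009). Zhang and Tan (2019) converted that problem into the maximization of a three-class likelihood for the sample label, and gave the Kullback--Leibler inequality behind global consistency. They and Tian {\it et al.} (2023) compared the asymptotic variance with that of the supervised estimator. The design is also a semiparametric biased sampling model. For that class, Gilbert {\it et al.} (1999) computed the MLE from a partial likelihood, and Gilbert (2000) developed a general large-sample theory. Hirose and Lee (2012), following Scott and Wild (1997), used the same parametrization as we do. They derived the efficiency bound from a least favorable submodel, defined by a fixed-point equation, and a projection argument, taking the usual regularity conditions for asymptotic normality as given. For ordinary case-control data, Breslow {\it et al.} (2000) proved efficiency by treating the sample label as random.

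Thus the reduction to a likelihood for the sample label is not new. The contribution of this paper is a direct route from it to the whole theorem. We use the factorization of Anderson (1972) and Prentice and Pyke (1979) as a bijection between parameter spaces, with two free offsets, which is one parameter more than in Zhang and Tan (2019). The MLE is then found without profiling, and $\hat F$ is an explicit weighted empirical distribution. The scores of the two offsets make the influence function of $\hat\theta$ orthogonal to every function of the label. This one fact gives both the variance under fixed sample sizes and the efficiency bound. We use no result from the papers above, only textbook facts that are stated where they are needed.

Section 2 sets out the notation. Section 3 treats identifiability and the MLE and states the theorems. Section 4 contains closing remarks, and the theorems are proved in the Appendix.

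\section{Notation and data structure}

There are $n_0$ controls, $n_1$ cases and $n_2$ unlabeled observations, with $n=n_0+n_1$ and $N=n+n_2$. Give these samples the labels $s=0,1,2$, and write the data as $(s_i,x_i)$, $i=1,\ldots,N$. For a measure $\mu$ we write $\mu g=\int g\,d\mu$. Put
\[
w_0(x,\theta)=1-\phi(x,\theta),\qquad w_1(x,\theta)=\phi(x,\theta),\qquad w_2(x,\theta)=1 .
\]
By Bayes' formula, the covariates in sample $s$ have the distribution
\begin{equation}\label{Ps}
P_s(dx)=\frac{w_s(x,\theta)F(dx)}{W_s},\qquad W_s=Fw_s(\cdot,\theta).
\end{equation}
In particular $W_2=1$ and $P_2=F$. The sizes are nonrandom, and the samples are initial segments of three independent i.i.d.\ sequences. The true parameters are $\theta_0=(\alpha_0,\beta_0^\top)^\top$ and $F_0$, the support of $F_0$ is $\mathcal X$, and $\QN$ is the empirical distribution of the pairs $(s_i,x_i)$.

\section{Main results}

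\subsection{Identifiability issue}

If $\beta_0=0$, all three samples have distribution $F_0$ whatever the intercept, so $\alpha$ cannot be estimated. Quan {\it et al.} (2024, Section 3.1) note this, although they do not repeat the restriction in their theorems. We assume $\beta_0\ne0$ throughout.

Let $\eta=(\theta^\top,b_0,b_1)^\top\in\R^{p+3}$ and $b_2=0$. Consider the following regression model for a label $S\in\{0,1,2\}$ given $X=x$:
\begin{equation}\label{pi}
\pi_s(x,\eta)=\frac{e^{b_s}w_s(x,\theta)}{\sum_{j=0}^2e^{b_j}w_j(x,\theta)},\qquad \ell_\eta(s,x)=\log\pi_s(x,\eta).
\end{equation}
Dots will denote derivatives in $\eta$. In the next lemma, $\lambda=(\lambda_0,\lambda_1,\lambda_2)$ ranges over the positive probability vectors, and $F$ and $H$ range over the distributions on $\R^p$.

\begin{lem}\label{lem1}
The formulas
\begin{equation}\label{forward}
e^{b_s}=\frac{\lambda_s}{\lambda_2W_s},\qquad H=\sum_{s=0}^2\lambda_sP_s
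\end{equation}
define a bijection $(\lambda,\theta,F)\mapsto(\eta,H)$ that leaves $\theta$ unchanged. Under it,
\begin{equation}\label{key}
\lambda_sP_s(dx)=\pi_s(x,\eta)H(dx),\qquad s=0,1,2 .
\end{equation}
\end{lem}

\begin{proof}
By (\ref{forward}), $\lambda_sP_s(dx)=\lambda_2e^{b_s}w_sF(dx)$. Comparing this with its sum over $s$ gives (\ref{key}). Hence $\lambda_s=H\pi_s$ and $F(dx)=\pi_2H(dx)/\lambda_2$, so the map is injective. Given any $(\eta,H)$, define $\lambda$ and $F$ by these last two formulas. Since $\pi_s=e^{b_s}w_s\pi_2$, we have $\pi_sH(dx)=\lambda_2e^{b_s}w_sF(dx)$. Integrating gives the first half of (\ref{forward}), and summing over $s$ then gives the second.
\end{proof}

Suppose that $\lambda_N=(n_0,n_1,n_2)/N$ tends to a positive vector $\rho$. Let $(\eta_0,H_0)$ correspond to $(\rho,\theta_0,F_0)$ under Lemma \ref{lem1}, and let $Q$ be the distribution of $(S,X)$ given by either side of (\ref{key}) at these values. The information matrix of model (\ref{pi}) is $J=Q(\dot\ell_{\eta_0}\dot\ell_{\eta_0}^\top)$.

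\begin{lem}\label{lem2}
Let $F_0$ have a density with bounded support. If $\pi_s(\cdot,\eta)=\pi_s(\cdot,\eta_0)$ $H_0$-almost everywhere for all $s$, then $\eta=\eta_0$. Moreover, $J$ is nonsingular.
\end{lem}

\begin{proof}
For every $\eta$,
\begin{equation}\label{two}
e^{-b_0}\pi_0+e^{-b_1}\pi_1=\pi_2,\qquad \log(\pi_1/\pi_0)=b_1-b_0+\alpha+\beta^\top x .
\end{equation}
The measure $H_0$ gives no mass to hyperplanes. As $\beta_0\neq0$, the ratio $\pi_1/\pi_0$ at $\eta_0$ is not almost everywhere constant, so $\pi_0$ and $\pi_1$ are linearly independent in $L_2(H_0)$. The first identity therefore determines $(b_0,b_1)$, and the second then determines $\theta$.

If $a^\top Ja=0$, the derivative of every $\pi_s$ at $\eta_0$ in the direction $a$ vanishes almost everywhere. Differentiate (\ref{two}) in this direction. By the same linear independence, the first identity shows that the last two coordinates of $a$ are zero. The second then shows that the others are zero.
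\end{proof}

\subsection{Maximum likelihood estimation}

The $x_i$ are almost surely distinct when $F_0$ has a density. An MLE $(\hat\theta,\hat F)$ maximizes
\[
l(\theta,F)=\sum_{i=1}^N\log P_{s_i}\{x_i\}=\sum_{i=1}^N\log\frac{w_{s_i}(x_i,\theta)F\{x_i\}}{W_{s_i}}
\]
over $\theta$ in a compact set $\mathcal B$ and distributions $F$ on $\{x_1,\ldots,x_N\}$. This is the discretized log-likelihood of Quan {\it et al.} (2024). A maximizer exists because $e^l$ is continuous on a compact set, and it gives positive mass to every $x_i$. Our results hold for any choice of maximizer.

Evaluating (\ref{key}) at the observations gives, for every $\lambda$,
\[
l(\theta,F)+\sum_{s=0}^2n_s\log\lambda_s=N\QN\ell_\eta+\sum_{i=1}^N\log H\{x_i\}.
\]
The left side is maximal at $(\lambda_N,\hat\theta,\hat F)$, so the right side is maximal at the corresponding pair $(\hat\eta,\hat H)$. By Lemma \ref{lem1}, $\eta\in\mathcal B\times\R^2$ and the distribution $H$ on $\{x_1,\ldots,x_N\}$ vary freely. Hence $\hat H\{x_i\}=1/N$, and
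\begin{equation}\label{mle}
\hat\eta\ \text{ maximizes }\ \QN\ell_\eta\ \text{ over }\ \mathcal B\times\R^2,\qquad
\hat Fg=\frac{N}{n_2}\,\QN\{g\,\pi_2(\cdot,\hat\eta)\}.
\end{equation}
The last formula is (\ref{key}) with $s=2$.

\subsection{Large-sample properties}

The conditions of Quan {\it et al.} (2024) are as follows.

\medskip
\noindent{\it C1}. \ $F_0$ has bounded support and a continuous density.

\noindent{\it C2}. \ No nonzero vector $u$ satisfies $u^\top X=0$ almost surely.

\noindent{\it C3}. \ $\theta_0$ lies in the interior of the compact parameter set $\mathcal B$.
\medskip

Condition {\it C2} follows from {\it C1}. The requirement that $\theta_0$ be interior appears in their comment on {\it C3}.

They index $\hat F-F_0$ by the functions $g$ of bounded variation with $|g|\leqslant1$. This bound has to control the variation as well as the supremum. Otherwise a smooth $g$ could vanish at the data and equal one on nearly all of $\mathcal X$, so that $\sup_g|\hat Fg-F_0g|\geqslant1$ for every $N$. We let $\mathcal G$ be \emph{any} uniformly bounded class that is Donsker under each of the three true sampling distributions. The unit ball of the bounded variation norm, in the Hardy--Krause sense when $p>1$, is a standard example. It lies in a multiple of the pointwise sequential closure of the symmetric convex hull of the orthant indicators, and so is Donsker under every distribution (van der Vaart and Wellner, 1996, Theorems 2.10.1--2.10.3).

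Efficiency has its usual meaning for independent samples; see McNeney and Wellner (2000) for background. Consider a submodel $(\theta_0+tv,F_t)$, with $F_t$ differentiable in quadratic mean at $t=0$, and let $\tau(s,\cdot)$ be its score in sample $s$. Its limiting information per observation is $Q\tau^2$, so its Cram\'er--Rao bound for $a^\top\theta$ is $(a^\top v)^2/Q\tau^2$. A matrix $\Sigma$ is the semiparametric efficiency bound if, for every $a$, the supremum of these bounds over all submodels is $a^\top\Sigma a$.

\begin{thm}\label{thm1}
(Consistency) Assume C1--C3 and $\beta_0\ne0$, and let $n/N\to c_1\in(0,1)$ and $n_1/n_0\to c_2\in(0,\infty)$. Then, almost surely, $\hat\theta\to\theta_0$ and $\sup_{x\in\R^p}|\hat F(x)-F_0(x)|\to0$.
\end{thm}

\begin{thm}\label{thm2}
(Asymptotic normality) Under the same assumptions, $\sqrt N(\hat\theta-\theta_0,\hat F-F_0)$ has a tight, centered Gaussian weak limit in $\R^{p+1}\times\ell^\infty(\mathcal G)$. The limiting covariance $\Sigma$ of $\sqrt N(\hat\theta-\theta_0)$ is the upper left $(p+1)\times(p+1)$ block of $J^{-1}$. It equals the semiparametric efficiency bound, and $\hat\theta$ is regular.
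\end{thm}

The assumptions on the sample sizes say exactly that $\lambda_N$ has a positive limit $\rho$. No rate of convergence is required.

\section{Concluding remarks}

By (\ref{mle}), the MLE can be computed from a smooth problem in $p+3$ variables. The upper left block of the inverse of $-\QN\ddot\ell_{\hat\eta}$ estimates $\Sigma$ consistently, so standard errors need no Hessian in the $N$ masses of $\hat F$.

The logistic form enters the proofs of the two theorems only through Lemma \ref{lem2}. The rest uses only that $w_0$ and $w_1$ are smooth and positive. A remark at the end of the Appendix, on which the proofs do not depend, shows that the theorems also hold when $\theta$ ranges over all of $\R^{p+1}$. Misspecified models and the regime $n/N\to0$ lie outside the two theorems and are not treated here.

\section*{Appendix}

From now on $P_s$ denotes the true distribution of sample $s$. Let $\eta_N$ correspond to $(\lambda_N,\theta_0,F_0)$ under Lemma \ref{lem1}. Its $\theta$-component is $\theta_0$, and $\eta_N\to\eta_0$ by (\ref{forward}). Let $Q_N(\{s\}\times dx)=(n_s/N)P_s(dx)$ be the expectation of $\QN$, and put $Z_N=\sqrt N(\QN-Q_N)$. Then $Q_N\to Q$ in total variation.

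The weights $w_s$ lie between a positive constant and one on $\mathcal X\times\mathcal B$, and hence so do the fitted values of $W_s$. By (\ref{forward}), a fixed closed ball $K\subset\R^{p+3}$ contains $\hat\eta$, $\eta_N$ and $\eta_0$ for all large $N$.

We use the following facts (van der Vaart and Wellner, 1996, Sections 2.1 and 2.10; van der Vaart, 1998, Section 19.2). The orthant indicators form a Donsker class. So does a bounded family that is uniformly Lipschitz in a bounded Euclidean parameter. Finite unions and pairwise products of uniformly bounded Donsker classes are Donsker. A Donsker class obeys the uniform strong law, and its empirical process is asymptotically equicontinuous in $L_2$. Outer probability is understood where necessary.

Add the constant $1$ and the indicators of the orthants $(-\infty,x]$ to $\mathcal G$. Let $m_\eta$ stand for $\ell_\eta$, a coordinate of $\dot\ell_\eta$, or $\pi_2(\cdot,\eta)$. These functions and their derivatives in $\eta$ of each order are bounded for $x\in\mathcal X$ and $\eta\in K$. Hence the class $\mathcal M$ of all $gm_\eta$, with $g\in\mathcal G$ and $\eta\in K$, is Donsker in each sample. Now $Z_N$ is the sum of the three independent empirical processes with weights $(n_s/N)^{1/2}$. Therefore
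\begin{equation}\label{ep}
\sup_{m\in\mathcal M}|\QN m-Qm|\to0\ \text{ almost surely},\qquad Z_N\rightsquigarrow Z\ \text{ in }\ell^\infty(\mathcal M),
\end{equation}
where $Z$ is tight, centered and Gaussian, and $Z_N$ is asymptotically equicontinuous in $L_2(Q)$.

\medskip
\noindent{\it Proof of Theorem \ref{thm1}}: \ Fix an outcome at which the uniform convergence in (\ref{ep}) holds, and let $\eta^\star\in K$ be a limit point of $\hat\eta$. By (\ref{mle}), $\QN\ell_{\hat\eta}\geqslant\QN\ell_{\eta_0}$. Passing to the limit gives
\[
0\geqslant Q(\ell_{\eta_0}-\ell_{\eta^\star})=\int\sum_{s=0}^2\pi_s(x,\eta_0)\log\frac{\pi_s(x,\eta_0)}{\pi_s(x,\eta^\star)}\,H_0(dx).
\]
The integrand is a Kullback--Leibler divergence, so it vanishes almost everywhere, and $\eta^\star=\eta_0$ by Lemma \ref{lem2}. Thus $\hat\eta\to\eta_0$. By (\ref{mle}), (\ref{ep}) and (\ref{key}),
\[
\hat Fg\to\rho_2^{-1}Q\{g\,\pi_2(\cdot,\eta_0)\}=F_0g
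\]
uniformly over $\mathcal G$, which contains the orthant indicators. \qed

\medskip
\noindent{\it Proof of Theorem \ref{thm2}}: \ Functions written without a parameter are evaluated at $\eta_0$.

\smallskip
\noindent{\it Weak convergence.} Put $\Delta_N=\sqrt N(\hat\eta-\eta_N)$. Both $\hat\eta$ and $\eta_N$ tend to $\eta_0$. Equicontinuity and Taylor's formula therefore give, uniformly in $g\in\mathcal G$,
\begin{align}
\sqrt N\{\QN(gm_{\hat\eta})-Q_N(gm_{\eta_N})\}
&=Z_N(gm_{\hat\eta})+\sqrt N\,Q_N\{g(m_{\hat\eta}-m_{\eta_N})\}\nonumber\\
&=Z_N(gm)+Q(g\dot m)^\top\Delta_N+o_P(1+\|\Delta_N\|).\label{expand}
\end{align}

First take $g=1$ and let $m_\eta$ run through the coordinates of $\dot\ell_\eta$. We have $\QN\dot\ell_{\hat\eta}=0$ for large $N$, since $\hat\eta$ is eventually an interior maximizer. Also $Q_N\dot\ell_{\eta_N}=0$, since by (\ref{key}) the label has conditional probabilities $\pi_s(X,\eta_N)$ under $Q_N$. So the left side of (\ref{expand}) vanishes. Differentiating $\sum_s\pi_s=1$ twice gives $Q\ddot\ell=-J$, which is nonsingular by Lemma \ref{lem2}. It follows that $\Delta_N=O_P(1)$, and then that
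\begin{equation}\label{eta}
\Delta_N=J^{-1}Z_N\dot\ell+o_P(1).
\end{equation}

Next take $m_\eta=\pi_2(\cdot,\eta)$. By (\ref{mle}) and (\ref{key}), the left side of (\ref{expand}) equals $(n_2/N)\sqrt N(\hat F-F_0)g$. Hence, uniformly in $g$,
\begin{equation}\label{F}
\sqrt N(\hat F-F_0)g=\rho_2^{-1}\bigl\{Z_N(g\pi_2)+Q(g\dot\pi_2)^\top J^{-1}Z_N\dot\ell\bigr\}+o_P(1).
\end{equation}
The first $p+1$ coordinates of $\Delta_N$ are $\sqrt N(\hat\theta-\theta_0)$. By (\ref{eta}) and (\ref{F}), $\sqrt N(\hat\theta-\theta_0,\hat F-F_0)$ is, up to $o_P(1)$, the image of $Z_N$ under a fixed bounded linear map into $\R^{p+1}\times\ell^\infty(\mathcal G)$. Its Gaussian limit now follows from (\ref{ep}).

\smallskip
\noindent{\it The covariance.} Let $\psi$ consist of the first $p+1$ coordinates of $J^{-1}\dot\ell$, so that $\sqrt N(\hat\theta-\theta_0)=Z_N\psi+o_P(1)$. Put $u(s,x)=\partial_\theta\log w_s(x,\theta_0)$. Differentiating (\ref{pi}) shows that
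\begin{equation}\label{score}
\dot\ell=T-\mathsf E_Q(T\mid X),\qquad T=\bigl(u(S,X)^\top,\ 1\{S=0\},\ 1\{S=1\}\bigr)^\top .
\end{equation}
Thus $\psi$ is orthogonal to all functions of $X$, including constants, and $Q(\psi T^\top)=Q(\psi\dot\ell^\top)=(I_{p+1},0,0)$. That is,
\begin{equation}\label{orth}
Q(\psi u^\top)=I_{p+1},\qquad Q\{\psi\,h(X)\}=0,\qquad Q\{\psi\,k(S)\}=0
\end{equation}
for all $h\in L_2(H_0)=L_2(F_0)$ and all $k$. The last equality says that $\psi$ has mean zero in each sample. So the covariance of $Z_N\psi$ is $Q_N(\psi\psi^\top)$, and $\Sigma=Q(\psi\psi^\top)$. This is the upper left block of $J^{-1}JJ^{-1}=J^{-1}$.

\smallskip
\noindent{\it Efficiency.} Take a submodel $(\theta_0+tv,F_t)$ in which $F_t$ has score $h\in L_2(F_0)$. The weights in (\ref{Ps}) are at most one, and on $\mathcal X$ they are smooth in $\theta$ and bounded away from zero. The product rule for root densities therefore shows that sample $s$ is differentiable in quadratic mean, with score
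\begin{equation}\label{tau}
\tau(s,x)=v^\top u(s,x)+h(x)-k(s),
\end{equation}
where the constant $k(s)$ centers it under $P_s$. By (\ref{orth}), $Q(\psi\tau)=v$. The Cauchy--Schwarz inequality gives
\[
(a^\top v)^2\leqslant(a^\top\Sigma a)\,Q\tau^2 ,
\]
with equality if $\tau=a^\top\psi$. This choice is the score of a submodel. Indeed, $a^\top\psi$ is centered in each sample, and by (\ref{score}) it has the form (\ref{tau}) for some $v$ and some continuous $h$, which is bounded on $\mathcal X$. The path $F_t(dx)\propto e^{th(x)}F_0(dx)$ satisfies {\it C1} and, together with $\theta_0+tv$, produces this score. Hence $\Sigma$ is the efficiency bound.

Finally, differentiability in quadratic mean implies that the log-likelihood ratio of any submodel at $t=N^{-1/2}$ is $Z_N\tau-\frac12Q\tau^2+o_P(1)$ (van der Vaart, 1998, Theorem 7.2, applied to each sample). By Le Cam's third lemma, the limit of $\sqrt N(\hat\theta-\theta_0)$ under this alternative is normal with mean $Q(\psi\tau)=v$ and covariance $\Sigma$. So $\sqrt N(\hat\theta-\theta_0-v/\sqrt N)$ has the same limit along every submodel, and $\hat\theta$ is regular. \qed

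\medskip
\noindent{\it Remark (unrestricted maximization)}: \ Almost surely, for large $N$, replacing $\mathcal B$ by $\R^{p+1}$ does not change the set of maximizers. By the likelihood identity in Section 3.2, it suffices to show that the closed sets $A_N=\{\eta\in\R^{p+3}:\QN\ell_\eta\geqslant\QN\ell_{\eta_0}\}$ shrink to $\eta_0$.

For $s=0,1$ put $r_s=e^{b_s}/(1+e^{b_s})$, and let $\vartheta$ be $\theta$ with $\log\{(1+e^{b_1})/(1+e^{b_0})\}$ added to the intercept. The map $\eta\mapsto(r,\vartheta)$ is a homeomorphism onto $(0,1)^2\times\R^{p+1}$, and
\[
\pi_s=r_sw_s(x,\vartheta)\quad(s=0,1),\qquad \pi_2=(1-r_0)w_0(x,\vartheta)+(1-r_1)w_1(x,\vartheta).
\]
Since $\ell_\eta\leqslant0$ and $\ell_{\eta_0}$ is bounded, on $A_N$ the average of $-\log\pi_s$ over sample $s$ is at most a constant $C$. So $r_0$, $r_1$ and $2-r_0-r_1$ are at least $e^{-C}$. Also, with $z=(1,x^\top)^\top$, the control average of $(\vartheta^\top z)^+$ plus the case average of $(\vartheta^\top z)^-$ is at most $2C$. This sum is positively homogeneous in $\vartheta$. On the unit sphere it converges uniformly, almost surely, to a continuous function, which is positive because $P_0$ and $P_1$ are equivalent and give no mass to hyperplanes. Hence eventually $\|\vartheta\|\leqslant C'$ on $A_N$, for a constant $C'$.

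These bounds on $r$ and $\vartheta$ define a compact subset of $[0,1]^2\times\R^{p+1}$ on which $\ell$ is bounded and Lipschitz. The true value is identified in this set: as in Lemma \ref{lem2}, the identity $\pi_0/r_0+\pi_1/r_1=1$ determines $r$, and $\pi_1/r_1$ then determines $\vartheta$. The limit point argument in the proof of Theorem \ref{thm1} now applies to every sequence of points chosen from the sets $A_N$, which proves the claim.

\end{document}
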